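# On the Time of Ruin under Optimal Dividends in the Dual Model: When Cutting Costs at Low Surplus Shortens a Firm's Life

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a dividend-maximizing firm in the dual risk model survives longer if it spends less when its surplus is low. Suppose that a firm starts at an optimal dividend barrier, pays costs at rate $c$ there, and pays at most $c$ below it. We compare it with a firm that always pays $c$ and starts at its own optimal barrier. The cheaper firm is ruined earlier. This holds in the usual stochastic order for exponential gains, and in mean and Laplace order for gains with increasing failure rate. For arbitrary gains with finite mean, it holds for the Laplace transform at every rate not below the discount rate $q$. Counterexamples show that neither of the last two conclusions can be strengthened to the one before it. For small $q$, suitable cuts reduce the mean lifetime from order $q^{-2}$ to order $q^{-1}$.

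**Keywords.** Dividends ⋆ dual model ⋆ surplus-dependent costs ⋆ barrier strategy ⋆ time of ruin ⋆ stochastic orders

## 1. Introduction

In de Finetti's problem [7] a firm maximizes the expected discounted dividends paid before ruin. Under a barrier strategy ruin is certain, so the safety of the firm is measured by how long it survives. Thonhauser and Albrecher [14] added a reward for survival to the objective. More recently, Avanzi, Wong and Zhu [2] computed expected survival times in a model with a distress region. Bodnariu, Engler and Rodosthenous [4] showed that enlarging such a region can raise the optimal barrier.

The dual model describes a firm with running costs and occasional gains. For constant costs, Avanzi, Gerber and Shiu [1] determined the best barrier. Bayraktar, Kyprianou and Yamazaki [3] proved that a barrier is optimal for every spectrally positive Lévy process, and Fahim and Zhu [6] studied asymptotic regimes. Zhu [15] computed ruin quantities for state-dependent coefficients. Marciniak and Palmowski [11] treated the dividend problem with a surplus-dependent cost rate $p(x)$ and gave sufficient conditions for a barrier to be optimal. Two of their three examples describe a firm that reduces its spending as its surplus falls.

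In this paper we ask whether such a firm lives longer. With the barrier held fixed, it clearly does. However, shareholders respond to the saving by lowering the barrier, and the question is which effect wins. Offsetting responses to safety measures have been familiar in economics since Peltzman [12], but we know of no comparison theorem for this question in the dividend literature.

Consider a firm that starts at its optimal barrier, and a cut that leaves the cost rate paid at the barrier unchanged. We show that the response outweighs the saving, in a sense that depends on the gain law (Theorem 3).

| Gain law | The cut raises | It need not raise (Theorem 7) |
|---|---|---|
| arbitrary, finite mean | $\mathbb E e^{-s\sigma}$ for all $s\ge q$ | $\mathbb E e^{-s\sigma}$ at any given $s\in(0,q)$ |
| increasing failure rate | $\mathbb E e^{-s\sigma}$ for all $s>0$, and it lowers $\mathbb E\sigma$ | $\mathbb P(\sigma\le t)$ |
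| exponential | $\mathbb P(\sigma\le t)$ for all $t$ (weakly) | |

Here $\sigma$ is the time of ruin and $q$ is the discount rate.

The proof describes each firm by its value instead of its surplus, a device used in dynamic contracting [5]. Both values move in the same interval and earn the same expected return $q$. We show that the cut enlarges the jumps of the value, so its only effect is to add risk. We then compare generators, in the spirit of Hajek [8]. The usual convexity argument does not apply directly, because survival probabilities are discontinuous in the initial state. This is where the gain law enters.

Section 2 sets up the model, and Section 3 collects formulas from the associated classical model. The main results are stated in Section 4 and illustrated in Section 5. Their proofs are in Section 6.

## 2. The Dual Model

The gains $C_1,C_2,\dots$ are independent copies of a positive random variable $C$. They arrive according to an independent Poisson process $N$ with rate $\lambda>0$. We write $\bar F(z)=\mathbb P(C>z)$ and assume that
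$$m:=\lambda\,\mathbb EC<\infty .$$
A *cost function* is a continuous map $p:[0,\infty)\to(0,\infty)$. The controlled surplus is
$$X_t=x-\int_0^tp(X_r)\,dr+\sum_{k=1}^{N(t)}C_k-L_t .\tag{1}$$
The dividend process $L$ is adapted, nondecreasing and càdlàg, and no payment exceeds the current surplus. Ruin occurs at $\sigma=\inf\{t\ge0:X_t\le0\}$. For $q>0$ the value function is
$$v(x)=\sup_L\mathbb E_x\int_{[0,\sigma]}e^{-qt}\,dL_t .$$

The barrier strategy at $\beta>0$ pays out any excess over $\beta$, and we denote its value by $v_\beta$. We call $\beta$ an *optimal barrier* if $v_\beta=v$. In that case the *lifetime* $\sigma_p$ is the ruin time under this strategy for an initial capital $x\ge\beta$. It has the law of the time from a dividend payment to ruin. For $p\equiv c$ we write $\sigma_c$.

The generator of the uncontrolled surplus is
$$\mathcal Ah(x)=-p(x)h'(x)+\lambda\,\mathbb E[h(x+C)-h(x)]=-p(x)h'(x)+\lambda\int_0^\infty\bar F(z)h'(x+z)\,dz.\tag{2}$$
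Under a barrier strategy, any period of length $\int_0^\beta dx/p(x)$ without gains leads to ruin, so $\mathbb E_x\sigma<\infty$.

We use two forms of Dynkin's formula for this strategy. If $h$ is $C^1$ on $[0,\infty)\times[0,\beta]$ and $h(t,x)=h(t,\beta)$ for $x>\beta$, then
$$\mathbb E_xh(t\wedge\sigma,X_{t\wedge\sigma})=h(0,x)+\mathbb E_x\int_0^{t\wedge\sigma}(\partial_t+\mathcal A)h(r,X_r)\,dr.\tag{3}$$
If $h\in C^1[0,\beta]$ satisfies $h(0)=0$ and is continued with slope one above $\beta$, then
$$v_\beta(x)=h(x)+\mathbb E_x\int_0^\sigma e^{-qt}(\mathcal A-q)h(X_t)\,dt.\tag{4}$$

The gains have *increasing failure rate* (IFR) if
$$\bar F(x+h)\bar F(y)\ge\bar F(x)\bar F(y+h)\qquad\text{for }0\le x\le y,\ h\ge0 .$$
Exponential, Erlang, uniform and constant gains are IFR. The gains have *decreasing failure rate* (DFR) if they have a density $f$ for which $f/\bar F$ is nonincreasing. Mixtures of exponential laws are DFR.

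## 3. The Classical Model

As in [11], we regard $\beta-X$ as a classical risk process with capital injections at zero and premium rate $\tilde p(\xi)=p(\beta-\xi)$. Put $c=\tilde p(0)$. For $s\ge0$, let $w_s$ and $g$ be the continuous solutions of the Volterra equations
$$\tilde p(\xi)w_s(\xi)=1+\int_0^\xi\big(s+\lambda\bar F(\xi-\eta)\big)w_s(\eta)\,d\eta,\tag{5}$$
$$\tilde p(\xi)g(\xi)=c+\int_0^\xi\big[qg(\eta)+\lambda\bar F(\xi-\eta)(g(\eta)-1)\big]\,d\eta.\tag{6}$$
The Neumann series shows that these solutions exist, are unique and depend smoothly on $\tilde p$, and that $w_s>0$. On $(-\infty,0)$ we set $w_s=0$ and $g=1$. We also put $\tilde Z_s(\xi)=1+s\int_0^\xi w_s$.

The following proposition is essentially contained in [11]. For constant costs see [1, 3, 13]. We include a proof under our assumptions.

**Proposition 1.** *Let $\beta>0$, $\tilde p=p(\beta-\cdot)$ and $c=p(\beta)$.*

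*(i) Under the barrier strategy at $\beta$,*
$$\mathbb E_xe^{-s\sigma}=\frac{\tilde Z_s(\beta-x)}{\tilde Z_s(\beta)},\qquad \mathbb E_x\sigma=\int_{\beta-x}^\beta w_0 .\tag{7}$$

*(ii) If $\beta$ is an optimal barrier, then*
$$c+q\int_0^\beta g=m\tag{8}$$
*and $v'(x)=g(\beta-x)\ge1$ for $x\ge0$. In particular $c<m$, $v\in C^1[0,\infty)$, and*
$$\mathcal Av=qv\ \text{ on }[0,\beta],\qquad v(\beta)=(m-c)/q.\tag{9}$$

*(iii) If $p(x)+qx$ is nondecreasing, then every $\beta>0$ satisfying (8) is optimal, and such a $\beta$ exists when $p(0)<m$. It is unique if $p$ is nondecreasing.*

*Proof.* By (2) and (5), the right-hand sides in (7) solve $\mathcal Ah=sh$ and $\mathcal Ah=-1$, respectively. Thus (3) gives (i).

For (ii), put $h(x)=(m-c)/q-\int_0^{\beta-x}g$. By (6), $\mathcal Ah=qh$ on $[0,\beta]$, so (4) gives
$$v_\beta(x)=h(x)-h(0)\,\tilde Z_q(\beta-x)/\tilde Z_q(\beta).$$
Suppose that $v_\beta=v$. Lump sums are allowed, so $v'\ge1$. At $\beta-$ this forces $h(0)\ge0$, because $g(0)=1$.

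For $x>\beta$, compare $v$ with the strategy that waits a short time before applying the barrier. This gives $m-p(x)-qv(x)\le0$. Letting $x\downarrow\beta$, we get $v(\beta)\ge h(\beta)$, that is, $h(0)\le0$. Hence $v=h$.

For (iii), note that $g-1$ solves (5) with $s=q$ and with the free term $1$ replaced by $c-\tilde p(\xi)+q\xi\ge0$. Therefore $g\ge1$. If (8) holds, then $h=v_\beta$, $h'\ge1$, and
$$(\mathcal A-q)h(x)=c+q\beta-p(x)-qx\le0\qquad\text{for }x>\beta .$$
The verification theorem [11, Theorem 4] says that a nonnegative $C^1$ solution of $\max\{(\mathcal A-q)h,1-h'\}=0$ with $h(0)=0$ dominates $v$. Its proof by Itô's formula applies unchanged under our assumptions. So $\beta$ is optimal.

The left-hand side of (8) is continuous in $\beta$, tends to $p(0)$ as $\beta\downarrow0$, and exceeds $q\beta$. This gives existence. Uniqueness follows from $p(\beta)+qv(\beta)=m$. ∎

**Remark 2.** We may also prescribe $\tilde p$ first. Let $\tilde p$ be positive, continuous and nonincreasing on $[0,\infty)$, with $\tilde p(0)=c<m$. Then (8) has a unique root $\beta$, which is the optimal barrier for the nondecreasing cost function $p(x)=\tilde p((\beta-x)^+)$.

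Now let $\tilde p\equiv c<m$, and put $\psi(\theta)=c\theta-\lambda(1-\mathbb Ee^{-\theta C})$. Then $w_s$ has Laplace transform $1/(\psi-s)$, so $w_s$ and $\tilde Z_s$ are the usual scale functions $W_s$ and $Z_s$. Integrating (5) shows that $g=Z_q$. The optimal barrier, which we denote by $b$, therefore solves $\int_0^bZ_q=(m-c)/q$.

Let $\Phi_s>0$ be the largest root of $\psi=s$. We need three consequences of the fluctuation identities in [9, Chapter 8]. First, $W_s(x)/W_s(x+h)$ is the discounted probability of rising by $h$ before falling by more than $x$. It is nondecreasing in $x$, so $W_s$ is log-concave on $[0,\infty)$. The other two are the bounds
$$0\le e^{\Phi_sx}-\psi'(\Phi_s)W_s(x)\le1,\qquad 0\le Z_q(x)-\frac q{\Phi_q}W_q(x)\le1,\qquad x\in\mathbb R.\tag{10}$$
The first bound is Lundberg's inequality after the Esscher transform with parameter $\Phi_s$. The quantity in the second is the Laplace transform of the classical ruin time.

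If $\bar F$ is continuous, then (5) gives
$$W_s(0)=1/c,\qquad cW_s'(x)=(s+\lambda)W_s(x)-\lambda\,\mathbb EW_s(x-C).\tag{11}$$
Together with (10), this shows that $W_s'-\Phi_sW_s$ is bounded on $[0,\infty)$.

## 4. Lifetime under the Optimal Dividend Strategy

### 4.1. Comparison of lifetimes

**Theorem 3.** *Let $\beta>0$ be an optimal barrier for $p$, and put $c=p(\beta)$. Assume that $p\le c$ and $p\not\equiv c$ on $[0,\beta]$.*

*(i) For every gain law, $\mathbb Ee^{-s\sigma_p}>\mathbb Ee^{-s\sigma_c}$ for all $s\ge q$.*

*(ii) For IFR gains, this inequality holds for all $s>0$, and $\mathbb E\sigma_p<\mathbb E\sigma_c$.*

*(iii) For exponential gains, $\mathbb P(\sigma_p>t)\le\mathbb P(\sigma_c>t)$ for all $t\ge0$.*

*If instead $p\ge c$ and $p\not\equiv c$ on $[0,\beta]$, all these comparisons are reversed.*

By Proposition 1, the theorem applies to every nondecreasing $p$ with $p(0)<m$ that is not constant below its barrier.

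The next result says that a deeper cut does more harm. For $c<m$ put
$$T_*=\frac1{\lambda+q}\log\Big(1+\frac{(\lambda+q)(m-c)}{qc}\Big).\tag{12}$$

**Theorem 4.** *Let $p_2\le p_1$ be nondecreasing cost functions with $p_1(0)<m$. Assume that their optimal barriers satisfy $p_2(\beta_2)=p_1(\beta_1)$. Then $\mathbb Ee^{-s\sigma_{p_2}}\ge\mathbb Ee^{-s\sigma_{p_1}}$ for all $s\ge q$. For exponential gains, $\mathbb P(\sigma_{p_2}>t)\le\mathbb P(\sigma_{p_1}>t)$ for all $t\ge0$.*

*The assumption on the barriers holds if $p_1=p_2=c<m$ on $[a,\infty)$ for some $a>0$ with $\int_0^adx/p_2(x)\le T_*$.*

### 4.2. Size of the effect

For $c<m$, let $\mathcal P_c$ be the class of nondecreasing cost functions $p\le c$ that equal $c$ at their optimal barrier. This class depends on $q$, $\lambda$ and the gain law.

**Theorem 5.** *Let the gain law be arbitrary and let $c<m$.*

*(i) Every $p\in\mathcal P_c$ satisfies $\mathbb Ee^{-q\sigma_p}<c/m$. There are $p_n\in\mathcal P_c$ with*
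$$\mathbb Ee^{-q\sigma_{p_n}}\to\frac cm,\qquad \mathbb E\sigma_{p_n}\to\frac{e^{\lambda T_*}-1}{\lambda}.$$

*(ii) As $q\downarrow0$,*
$$\frac{e^{\lambda T_*}-1}{\lambda}\sim\frac{m-c}{cq},\qquad\text{whereas}\qquad\mathbb E\sigma_c\sim\frac{\Phi_0(m-c)}{q^2}.$$

**Remark 6.** The equality of the costs at the two barriers cannot be dropped from Theorem 4. Indeed, $\Phi_0(m-c)$ is strictly decreasing in $c$. So for small $q$, replacing a constant cost by a lower constant increases the mean lifetime. Our results concern firms that start at or above their barriers, and they do not compare two firms with the same small capital. We do not know whether Theorem 3(ii) extends to the setting of Theorem 4.

### 4.3. Sharpness of the assumptions

**Theorem 7.** *(i) Let the gains be DFR and not exponential, and let $c<m$. For every sufficiently small $q$ there is $p\in\mathcal P_c$ with $\mathbb E\sigma_p>\mathbb E\sigma_c$.*

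*(ii) Let $0<s<q$ and $c,\lambda>0$. There are a DFR gain law with $m>c$ and a function $p\in\mathcal P_c$ with $\mathbb Ee^{-s\sigma_p}<\mathbb Ee^{-s\sigma_c}$.*

*(iii) Let $C\equiv1$ and $c<\lambda$. Assume that $b>1$, which holds for small $q$. Then $\mathbb P(\sigma_p>t)>\mathbb P(\sigma_c>t)$ for some $p\in\mathcal P_c$ and some $t$.*

Thus the exponential laws are the only DFR laws for which the comparison of means in Theorem 3 always holds.

## 5. Examples

In this section the gains are exponential with parameter $\mu$.

*Example 1.* The increasing cost functions in [11] are $d(2-(1+x)^{-1})$ and $2d/(1+e^{-x})$. Let $d<\lambda/\mu$. By Theorem 3, either firm would live stochastically longer if it had to spend at its highest operating rate $p(\beta)$ at all times.

*Example 2.* The third cost function in [11] is $d+0.1/(1+x)$, which is decreasing. For $q\ge0.1$ and $d+0.1<\lambda/\mu$ it has an optimal barrier $\beta$. This firm lives stochastically longer than one that always pays the lower rate $p(\beta)$.

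*Example 3.* Take $\lambda=2$, $\mu=c=1$ and $q=0.01$. Let $r_-<0<r_+$ be the roots of $cr^2+(\lambda+q-\mu c)r=\mu q$. By [1],
$$b=\frac1{r_+-r_-}\log\frac{r_-(cr_-+q)}{r_+(cr_++q)}\approx8.33 .$$
Here $W_0(x)=2e^x-1$, so $\mathbb E\sigma_c=2(e^b-1)-b\approx8300$. On the other hand $T_*\approx2.64$, and by Theorem 5 a cost cut can bring the mean lifetime down to about $98$.

Now let $p_\theta(x)=\min\{1,\theta+(1-\theta)x\}$ with $0.1\le\theta\le1$. Then $\int_0^1dx/p_\theta\le(\log10)/0.9<T_*$. By Theorem 4, the lifetime is stochastically nondecreasing in the spending level $\theta$.

## 6. Appendix

### 6.1. Additional facts

**Lemma 8.** *Let $\beta$ be an optimal barrier and $s\ge q$. Then $w_s/g$ is strictly increasing on $[0,\beta]$.*

*Proof.* Put $\rho=w_s/g$, so that $\rho=0$ on $(-\infty,0)$. By (5) and (6), the functions $\tilde pw_s$ and $\tilde pg$ have right derivatives
$$(s+\lambda)w_s(\xi)-\lambda\mathbb Ew_s(\xi-C)\qquad\text{and}\qquad(q+\lambda)g(\xi)-\lambda\mathbb Eg(\xi-C).$$
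Hence their ratio $\rho$ has a right-continuous right derivative on $[0,\beta)$, given by
$$\tilde p(\xi)g(\xi)\rho'(\xi)=(s-q)w_s(\xi)+\lambda\,\mathbb E\big[g(\xi-C)\big(\rho(\xi)-\rho(\xi-C)\big)\big].$$
Suppose that $\rho'\le0$ somewhere. By right-continuity there is a first such point $\xi_0$. Then $\rho(\xi_0)>\rho(\eta)$ for every real $\eta<\xi_0$, so the right-hand side is positive at $\xi_0$. This is a contradiction. ∎

In the next two lemmas, $p_1$ and $p_2$ have optimal barriers with $p_1(\beta_1)=p_2(\beta_2)$. We write $v_i$, $\mathcal A_i$, $X^i$ and $\sigma_i$ for the value function, generator, surplus and lifetime of firm $i$. By (9), $v_1(\beta_1)=v_2(\beta_2)$. Therefore
$$\Theta=v_1^{-1}\circ v_2$$
is an increasing $C^1$ diffeomorphism of $[0,\infty)$, with $\Theta(\beta_2)=\beta_1$ and $\Theta'=1$ on $[\beta_2,\infty)$. It matches surplus levels of equal value.

**Lemma 9.** *If $p_2\le p_1\circ\Theta$ on $[0,\beta_2]$, then $\Theta'\ge(p_1\circ\Theta)/p_2\ge1$ there. The same holds with all three inequalities reversed.*

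*Proof.* Put $\bar y=v_i(\beta_i)$, $\pi_i=p_i\circ v_i^{-1}$ and $\gamma_i=v_i'\circ v_i^{-1}$. Then $\gamma_i\ge1$, with equality on $[\bar y,\infty)$, and $\pi_2\le\pi_1$ on $[0,\bar y]$.

A gain $z$ raises the value of firm $i$ from $y$ to $y+J_i$, where $J_i=J_i(y,z)$ is defined by $\int_y^{y+J_i}dr/\gamma_i(r)=z$. Equation (9) becomes
$$\pi_i(y)\gamma_i(y)=\lambda\,\mathbb EJ_i(y,C)-qy,\qquad0\le y\le\bar y .$$
Let $\delta=(\gamma_1-\gamma_2)^+$ and $M=\max\gamma_1$. Whenever $J_1>J_2$,
$$\frac{J_1-J_2}M\le\int_{y+J_2}^{y+J_1}\frac{dr}{\gamma_1}=\int_y^{y+J_2}\Big(\frac1{\gamma_2}-\frac1{\gamma_1}\Big)dr\le\int_y^{\bar y}\delta .$$
Consequently, at every $y\in[0,\bar y]$,
$$\pi_1(\gamma_1-\gamma_2)\le\pi_1\gamma_1-\pi_2\gamma_2\le\lambda M\int_y^{\bar y}\delta .$$
Gronwall's lemma gives $\delta=0$, and the same display then gives $\pi_1\gamma_1\le\pi_2\gamma_2$. Since $\Theta'=(\gamma_2/\gamma_1)\circ v_2$, the first claim follows. The second follows by exchanging the firms. ∎

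Let $\varphi$ be a nondecreasing function on $[0,\infty)$ that is a finite linear combination of $1$, $t$ and exponentials $e^{-st}$ with $s>0$. For firm 1 define
$$u(t,y)=\mathbb E_y\varphi(t+\sigma),\qquad\chi(t,y)=\frac{\partial_yu(t,y)}{v_1'(y)} .$$
By (7), $u$ is $C^1$ on $[0,\infty)\times[0,\beta_1]$, where it solves $(\partial_t+\mathcal A_1)u=0$. It is constant in $y$ above $\beta_1$. Clearly $\partial_tu\ge0$. Also $\chi\ge0$, because the surplus visits every lower level before ruin.

For $t\ge0$, $x\in(0,\beta_2)$ and $y=\Theta(x)$, define the following functions of $z\ge0$:
$$\Delta(z)=v_1'(y+z)\big(\chi(t,y)-\chi(t,y+z)\big),\qquad\vartheta(z)=\Theta^{-1}(y+z)-x,\qquad\bar G(z)=\bar F(\vartheta(z)).$$
Thus $\bar G$ is the tail of $\Theta(x+C)-\Theta(x)$.

**Lemma 10.** *We have*
$$\lambda\int_0^\infty\bar F\Delta\,dz=q\,v_1(y)\chi(t,y)+\partial_tu(t,y)\ge0.\tag{13}$$
*Moreover, with $I(t,x)=\int_0^\infty(\bar G-\bar F)\Delta\,dz$,*
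$$\mathbb E\varphi(\sigma_1)-\mathbb E\varphi(\sigma_2)=\lambda\,\mathbb E\int_0^{\sigma_2}I(t,X^2_t)\,dt.\tag{14}$$

*Proof.* Fix $t$ and $x$, and put $H=\chi(t,y)v_1-u(t,\cdot)$. Then $H'(y+z)=\Delta(z)$, and in particular $H'(y)=0$. Computing $\mathcal A_1H(y)$ from (2) and (9) gives (13).

Next put $\hat u(t,\cdot)=u(t,\Theta(\cdot))$, so that $H\circ\Theta=\chi(t,y)v_2-\hat u(t,\cdot)$. This function has zero derivative at $x$. Applying $\mathcal A_2$ at $x$ gives
$$\lambda\int_0^\infty\bar G\Delta\,dz=q\,v_2(x)\chi(t,y)-\mathcal A_2\hat u(t,x).$$
Since $v_2(x)=v_1(y)$, subtracting (13) yields $(\partial_t+\mathcal A_2)\hat u=-\lambda I$.

The function $\hat u$ is constant in $x$ above $\beta_2$, with $\hat u(t,0)=\varphi(t)$ and $\hat u(0,\beta_2)=\mathbb E\varphi(\sigma_1)$. Apply (3) to firm 2 and let $t\to\infty$. The limit is justified because $I$ is bounded, $\hat u$ grows at most linearly in $t$, and $\mathbb E\sigma_2<\infty$. ∎

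### 6.2. Proof of Theorem 3

Take $p_1\equiv c$ and $p_2=p$. By Lemma 9, $\Theta'\ge1$. Hence $\vartheta'\le1$ and $\bar G\ge\bar F$.

On the nonempty open set $U=\{x\in(0,\beta):p(x)<c\}$ we have $\Theta'>1$. For $x\in U$ it follows that $\Theta(x+C)-\Theta(x)>C$, so $\int(\bar G-\bar F)\,dz>0$. The process $X^2$ spends positive time in $U$. By (14), it therefore suffices to show that $I\ge0$ and, for the strict inequalities, that $I>0$ on $U$.

For $s>0$ take $\varphi(t)=-e^{-st}$, and for $s=0$ take $\varphi(t)=t$. By (7), $\chi(t,\cdot)$ is then a positive multiple of $(w_s/g)(\beta_1-\cdot)$, where $w_s$ and $g$ belong to firm 1.

(i) Let $s\ge q$. By Lemma 8, $\Delta>0$ on $(0,\infty)$. Thus $I\ge0$, with strict inequality on $U$.

(ii) Let $s\ge0$. Here $w_s/g=W_s/Z_q$. The numerator is log-concave. The denominator is strictly log-convex on $[0,b]$, since $Z_q'/Z_q=qw_q/g$ is strictly increasing by Lemma 8.

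Hence $\chi(t,\cdot)$ is positive and strictly log-concave on $[0,b]$, and it vanishes above $b$. So there is $z_0\ge0$ such that
$$\Delta\le0\ \text{ on }(0,z_0),\qquad\Delta>0\ \text{ on }(z_0,\infty).$$
The inequality in (13) is strict because $\partial_tu>0$. This forces $\bar F(z_0)>0$. Put $\kappa=\bar G(z_0)/\bar F(z_0)\ge1$.

For $z<z'$ we have $\vartheta(z)\le z$ and $\vartheta(z')\le\vartheta(z)+z'-z$. The IFR property therefore gives
$$\bar G(z')\bar F(z)\ge\bar G(z)\bar F(z').$$
It follows that $\bar G\le\kappa\bar F$ before $z_0$ and $\bar G\ge\kappa\bar F$ after $z_0$. Hence both terms in
$$I=\int_0^\infty(\bar G-\kappa\bar F)\Delta\,dz+(\kappa-1)\int_0^\infty\bar F\Delta\,dz$$
are nonnegative.

If $I=0$, then $\kappa=1$ and $\bar G=\bar F$ a.e. after $z_0$. Before $z_0$ we then have $\bar F\le\bar G\le\kappa\bar F=\bar F$. So $\bar G=\bar F$ a.e., which is impossible for $x\in U$.

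(iii) Let $\bar F(z)=e^{-\mu z}$, and let $\varphi$ be any function admitted in Lemma 10. For fixed $t$ put
$$A(y)=\int_0^\infty e^{-\mu z}\,\partial_yu(t,y+z)\,dz,\qquad B(y)=\int_0^\infty e^{-\mu z}v_1'(y+z)\,dz .$$
Inequality (13) says that $\chi\ge A/B$ on $(0,\beta_1)$. Above $\beta_1$ both sides vanish. Since $A'=\mu A-\partial_yu$ and $B'=\mu B-v_1'$, we obtain
$$\Big(\frac AB\Big)'=-\frac{v_1'}B\Big(\chi-\frac AB\Big)\le0\quad\text{a.e.}$$
Consequently, for every $r\ge0$,
$$Q(r):=\int_r^\infty\bar F\Delta\,dz=e^{-\mu r}B(y+r)\Big(\chi(t,y)-\frac{A(y+r)}{B(y+r)}\Big)\ge0 .$$
The ratio $\ell(z)=\bar G(z)/\bar F(z)=e^{\mu(z-\vartheta(z))}$ starts at one, is nondecreasing, and is eventually constant. By Fubini's theorem,
$$I=\int_0^\infty Q(r)\ell'(r)\,dr\ge0 .$$

Now take $\varphi(t)=-P(e^{-t})$, where $P$ is a polynomial that is nondecreasing on $[0,1]$. Then (14) gives $\mathbb EP(e^{-\sigma_2})\ge\mathbb EP(e^{-\sigma_1})$. Bernstein polynomials preserve monotonicity, so this extends to all continuous nondecreasing $P$. This proves the stochastic order.

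Finally, suppose that $p\ge c$ on $[0,\beta]$. The statements about $\Delta$ and $Q$ involve only firm 1 and are unchanged. Lemma 9 now gives $\vartheta'\ge1$. Hence $\bar G\le\bar F$, $\kappa\le1$ and $\ell'\le0$, and the comparisons of $\bar G$ with $\kappa\bar F$ are reversed. Thus $I\le0$ in all three cases. In (i) and (ii) the inequality is strict where $p>c$. ∎

### 6.3. Proof of Theorem 4

On $[0,\beta_1]$ we have $(\mathcal A_2-q)v_1=(p_1-p_2)v_1'\ge0$. Formula (4), applied to firm 2 with barrier $\beta_1$, gives $v_2\ge v_1$. Hence $\Theta(x)\ge x$, and
$$p_2(x)\le p_1(x)\le p_1(\Theta(x)).$$
Lemma 9 gives $\Theta'\ge1$. Parts (i) and (iii) of the preceding proof did not otherwise use that $p_1$ is constant, so they yield both comparisons.

For the last assertion, fix $i$ and solve (6) with $\tilde p=p_i(a-\cdot)$. Put $D(\xi)=\int_0^\xi g$ and $\tau(\xi)=\int_0^\xi d\eta/\tilde p(\eta)$. Since $g\ge1$, equation (6) gives
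$$dD/d\tau\le c+(q+\lambda)D .$$
As $\tau(a)\le T_*$, we obtain $D(a)\le(m-c)/q$. So the left-hand side of (8) is at most $m$ at $\beta=a$, and (8) has a root in $[a,\infty)$. By Proposition 1(iii) this root is $\beta_i$. Thus $p_i(\beta_i)=c$. ∎

### 6.4. Proof of Theorem 5

(i) The function $cw_q-g$ solves (5) with $s=q$ and with free term $\lambda\int_0^\xi\bar F$. It is therefore positive for $\xi>0$. By (8),
$$\tilde Z_q(\beta)>1+\frac qc\int_0^\beta g=\frac mc ,$$
and (7) gives the bound.

Next apply Remark 2 to $\tilde p_n(\xi)=c/(1+n\xi)$. Since $g\ge c/\tilde p_n$, equation (8) forces $\beta_n\to0$, and so $\bar F(\beta_n)\to1$. Define $D$ and $\tau$ as in Section 6.3, and put $D_s(\xi)=\int_0^\xi w_s$. Uniformly on $[0,\beta_n]$,
$$\frac{dD}{d\tau}=c+(q+\lambda)D+o(1),\qquad\frac{dD_s}{d\tau}=1+(s+\lambda+o(1))D_s .$$
The first equation and (8) give $\tau(\beta_n)\to T_*$. The second then gives
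$$D_s(\beta_n)\to\frac{e^{(s+\lambda)T_*}-1}{s+\lambda}.$$
The two limits follow from (7) with $s=q$ and $s=0$.

(ii) The first relation is immediate from (12). For the second, write $\Phi=\Phi_0$. By (5) and (10),
$$W_q(x)\ge W_0(x)\ge(e^{\Phi x}-1)/\psi'(\Phi).$$
The equation $\int_0^bZ_q=(m-c)/q$ therefore implies $b=O(\log(1/q))$.

Integrating the two bounds in (10) over $[0,b]$ gives, for $s\in\{0,q\}$,
$$\int_0^bW_s=\frac{e^{\Phi_sb}}{\Phi_s\psi'(\Phi_s)}+O(1+b),\qquad0\le\frac{m-c}q-\frac{Z_q(b)-1}{\Phi_q}\le b .$$
We have $Z_q(b)-1=q\int_0^bW_q$ and $\Phi_q=\Phi+q/\psi'(\Phi)+o(q)$. In particular $(\Phi_q-\Phi)b\to0$. It follows that
$$qZ_q(b)\to\Phi(m-c),\qquad e^{\Phi b}\asymp q^{-2},\qquad q^2\int_0^bW_0\to\Phi(m-c).\tag{15}$$
By (7), the last integral is $\mathbb E\sigma_c$. ∎

### 6.5. Proof of Theorem 7

All three parts use the same perturbation. Fix $a\in(0,b)$ and put $r(\xi)=\min\{(\xi-b+a)^+,1\}$. For small $\varepsilon>0$, Remark 2 applied to $\tilde p=c-\varepsilon r$ gives a function $p_\varepsilon\in\mathcal P_c$ with optimal barrier $\beta_\varepsilon$.

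Suppose that $k$ solves (5) with $\tilde p\equiv c$ and with a free term $f$ in place of $1$. Then $\int_0^\xi k=(W_s*f)(\xi)$, because both sides solve that equation with free term $\int_0^\xi f$.

The derivatives of $w_s$ and $g$ at $\varepsilon=0$ solve equations of this kind, with rates $s$ and $q$ and free terms $rW_s$ and $rZ_q$. The implicit function theorem applied to (8) therefore gives
$$\beta_\varepsilon=b-K\varepsilon+o(\varepsilon),\qquad K=\int_0^ar(b-x)\frac{W_q(x)Z_q(b-x)}{Z_q(b)}\,dx.\tag{16}$$
Consequently,
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\int_0^{\beta_\varepsilon}w_s=\int_0^ar(b-x)\Big[W_s(x)W_s(b-x)-W_s(b)\frac{W_q(x)Z_q(b-x)}{Z_q(b)}\Big]dx .$$
The bracket vanishes at $x=0$. If $\bar F$ is continuous, then by (11) its derivative there is positive exactly when
$$\frac{Z_q'(b)}{Z_q(b)}-\frac{W_s'(b)}{W_s(b)}>\frac{q-s}c.\tag{17}$$
Under (17), choosing first $a$ and then $\varepsilon$ small gives $\int_0^{\beta_\varepsilon}w_s>\int_0^bW_s$. By (7), parts (i) and (ii) will follow once we verify (17).

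(i) Take $s=0$ and write $\Phi=\Phi_0$. By (10), (11) and (15), as $q\downarrow0$,
$$\frac{Z_q'(b)}{Z_q(b)}\ge\Phi_q\Big(1-\frac1{Z_q(b)}\Big)=\Phi+\frac q{\psi'(\Phi)}-\frac q{m-c}+o(q),\qquad\frac{W_0'(b)}{W_0(b)}=\Phi+O(q^2).$$
So it is enough to prove that
$$\frac1{\psi'(\Phi)}>\frac1c+\frac1{m-c}.\tag{18}$$
Consider
$$\Delta_0(z)=\frac{1-e^{-\Phi z}}{\Phi(m-c)}-\frac{ze^{-\Phi z}}{\psi'(\Phi)} .$$
From $\psi(\theta)/\theta=c-\lambda\int_0^\infty e^{-\theta z}\bar F(z)\,dz$ we get
$$\lambda\int_0^\infty e^{-\Phi z}\bar F\,dz=c,\qquad\lambda\int_0^\infty ze^{-\Phi z}\bar F\,dz=\frac{\psi'(\Phi)}\Phi .$$
Hence $\int_0^\infty\bar F\Delta_0\,dz=0$. Since $(e^{\Phi z}-1)/z$ is strictly increasing, $\Delta_0$ changes sign exactly once, from negative to positive, at some $z_0>0$.

The failure rate $h$ is nonincreasing and is not a.e. constant. Therefore
$$0>\lambda\int_0^\infty\big(h-h(z_0)\big)\bar F\Delta_0\,dz=\lambda\,\mathbb E\Delta_0(C)=c\Big(\frac1{m-c}+\frac1c-\frac1{\psi'(\Phi)}\Big),$$
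which is (18).

(ii) Start with exponential gains with parameter $\mu<\lambda/c$, and treat $b$ as a free variable. By (10) and (11), the left-hand side of (17) tends to $\Phi_q-\Phi_s$ as $b\to\infty$. This limit exceeds $(q-s)/c$ because $\psi'<c$.

Fix $b$ so large that (17) holds and $c+q\int_0^bZ_q>\lambda/\mu$. On $(b,\infty)$, lower the failure rate to the constant for which $m=c+q\int_0^bZ_q$. The new law is DFR. By (5), its scale functions on $[0,b]$ are unchanged. So $b$ is its optimal barrier, and (17) still holds.

(iii) By (15), $b>1$ for small $q$. Take $a<\min\{1,b-1\}$ and drive all firms by the same Poisson process. Let $X$ and $X^\varepsilon$ be the surplus processes with costs $c$ and $p_\varepsilon$, started at their barriers. Until the first of them is ruined,
$$|X^\varepsilon_t-X_t|\le|\beta_\varepsilon-b|+\varepsilon t .$$
Almost surely no gain arrives at the moment $X$ reaches zero. Hence $\sigma_{p_\varepsilon}\to\sigma_c$ a.s.

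Let $E_n$ be the event that $X$ receives exactly $n$ gains before ruin, each while it lies in $(0,a/2)$. Then $\mathbb P(E_n)>0$. On $E_n$, every gain takes $X$ into $(a,b)$, so no dividend is paid and $\sigma_c=t_n:=(b+n)/c$.

For almost every outcome in $E_n$ and all small $\varepsilon$, the process $X^\varepsilon$ also receives $n$ gains and pays no dividend. Its total cost is then $\beta_\varepsilon+n$. By (16),
$$c(\sigma_{p_\varepsilon}-t_n)=\varepsilon\Big(\int_0^{t_n}r(b-X_t)\,dt-K\Big)+o(\varepsilon).$$
On $E_n$ the path of $X$ descends through $[a/2,a]$ exactly $n+1$ times. The integral is therefore at least $(n+1)a^2/(8c)$. Fix $n$ so that this exceeds $K$.

Then, almost surely on $E_n$, we have $\sigma_{p_\varepsilon}>t_n$ for all small $\varepsilon$. The same is true on the disjoint event $\{\sigma_c>t_n\}$. By Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}\mathbb P(\sigma_{p_\varepsilon}>t_n)\ge\mathbb P(\sigma_c>t_n)+\mathbb P(E_n)>\mathbb P(\sigma_c>t_n).\qquad∎$$
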